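\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf Near-Optimal $(\gamma,\delta)$-Model Order Reduction of Stable Linear Systems with a Free Driving Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online model order reduction corrects a reduced order model (ROM) with a driving input computed from the state of the full order model (FOM). Bajaj, Beck and Gupta design such a ROM by minimizing a similarity measure $\gamma+\delta$ subject to a bilinear matrix inequality (BMI), and their guarantee presumes that a solution is at hand. We remove this hypothesis. For every stable continuous-time linear FOM of order $n$ and every reduced order $1\le r<n$, with a driving matrix that is free or of sufficient rank, we prove that: (1) the optimal value is the least squared $\mathcal H_\infty$ error made by projecting the output onto $r$ dimensions, (2) explicit stable ROMs approach this value, (3) a deterministic algorithm that solves fewer than $n$ semidefinite programs, and no BMI, comes within a factor $30\ln n$ of it, up to an arbitrarily small additive term, and (4) for any $\varepsilon>0$, no polynomial-time algorithm achieves the factor $(\ln n)^{1-\varepsilon}$ unless NP has quasi-polynomial-time algorithms. For a prescribed driving matrix of lower rank, we characterize the optimum exactly by nonconvex conditions. We also determine the optimum when the gain of the driving channel is bounded.
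\end{abstract}

\section{Introduction}\label{sec:intro}
Models of buildings, flows and networks often have too many states to be simulated alongside the plant. A reduced model is cheaper, but it drifts away from the plant when an unknown disturbance acts. Bajaj, Beck and Gupta \cite{BBG} counter this drift with a \emph{driving input}, which is applied to the ROM and may depend on the state of the FOM. They measure accuracy by $(\gamma,\delta)$-similarity \cite{PSB}.

Their main theorem \cite[Theorem III.2]{BBG} states that a solution of a BMI-constrained problem $\mathcal P_1$, if there is one, defines a stable $(\gamma,\delta)$-ROM. This paper determines the optimal value of $\mathcal P_1$ and how closely it can be approached by convex optimization.

\subsection{Literature Review}
Four lines of work are relevant.
\begin{enumerate}
\item \textbf{Similarity of Systems:} For two given systems, $(\gamma,\delta)$-similarity is decided by a linear matrix inequality (LMI) \cite{PSB}. Controller synthesis leads to a BMI \cite{PSB2}, and so does model reduction, for which an LMI relaxation is left open in \cite[Remark 2]{BBG}. A nonlinear version of the notion appears in \cite{BMTG}.

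\item \textbf{Reduction and Filtering:} Without a driving input, the optimal $\mathcal H_\infty$ error is bounded on both sides by Hankel singular values \cite{Glover} and is NP-hard to compute \cite{NPhard}. Reduced order filters with given sensors are described by LMIs with a rank constraint \cite{GA,GW}.

\item \textbf{Fitting a Subspace:} Output projection in the $\mathcal H_2$ norm is an eigenvalue problem \cite{Rowley}, and the Kolmogorov widths associated with the Hankel operator are its singular values \cite{UG}. The work closest to our algorithm is that of Varadarajan, Venkatesh, Ye and Zhang \cite{VVYZ}. They fit a subspace of any dimension to $N$ points, with worst-case squared error within $O(\log N)$ of the optimum. Nemirovski, Roos and Terlaky \cite{NRT} treat, in effect, $N$ ellipsoids and a subspace of codimension one. Systems with several inputs require ellipsoids and arbitrary codimension together. There, the direct analogue of the relaxation in \cite{VVYZ} can be off by a factor $r+1$ (Section \ref{sec:examples}).

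\item \textbf{Inapproximability:} Fitting a hyperplane to points is hard to approximate \cite{Brieden,VVYZ}. For Boolean quadratic programming, nearly logarithmic hardness follows from the reduction of \cite{ABHKS} and the games of Minzer and Zheng \cite{MZ}. Our lower bound adapts that argument.
\end{enumerate}

\subsection{Motivation}
The theorem of \cite{BBG} does not say how small $\gamma+\delta$ can be, or how to find a good feasible point of $\mathcal P_1$. A local BMI solver gives no bound on its distance from the global optimum. Moreover, the infimum is never attained, and a feasible point need not be a stable ROM (Remark \ref{rem:stability}). A usable guarantee should therefore construct a stable ROM and compare it with all other ROMs of the same order.

\subsection{Contributions}
Let the FOM be stable and of order $n$, and let $1\le r<n$. Suppose that the matrix through which the driving input enters is free, or has rank at least the smaller of $r$ and the number of independent outputs. We obtain:
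\begin{enumerate}
\item the exact set of feasible parameters and the optimal value of $\mathcal P_1$, with an explicit stable ROM for all feasible parameters;
\item a deterministic LMI-based algorithm that returns a stable ROM of order $r$ within a factor $30\ln n$ of the global optimum, up to an arbitrarily small additive term; and
\item a proof that the factor $(\ln n)^{1-\varepsilon}$ is out of reach in polynomial time, unless NP has quasi-polynomial-time algorithms.
\end{enumerate}
We know of no earlier formula or approximation guarantee for $\mathcal P_1$.

Section \ref{sec:prelim} states the problem, and Sections \ref{sec:exact}--\ref{sec:hard} prove the three results. Section \ref{sec:restricted} treats driving channels of low rank or bounded gain. Sections \ref{sec:examples} and \ref{sec:conclusion} contain examples and conclusions. Two auxiliary lemmas are proved in the appendices.

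\textit{Notation:} We write $|x|$ for the Euclidean norm of a vector. The symbol $\norm{\cdot}$ denotes the $\mathcal L_2$ norm of a signal or the spectral norm of a matrix, $\norm{u}_M=\norm{M^{1/2}u}$, and $\norm{\cdot}_\infty$ is the $\mathcal H_\infty$ norm. The range, conjugate transpose and pseudoinverse of $M$ are $\im M$, $M^*$ and $M^+$. The operator $\col$ stacks its arguments. A \emph{projector} is always a real orthogonal projector.

\section{Preliminaries and Problem Statement}\label{sec:prelim}
We first recall the framework of \cite{PSB,BBG} and then pose our problem.

\subsection{Preliminaries}
The FOM $\Sigma^n$ ($i=1$) and the ROM $\Sigma^r$ ($i=2$) are
\begin{equation*}
\dot x_i=A_ix_i+B_iu_i+E_id_i,\quad y_i=C_ix_i,\quad x_i(0)=0,
\end{equation*}
with $x_1\in\mathbb R^n$, $x_2\in\mathbb R^r$, $u_i\in\mathbb R^m$ and $y_i\in\mathbb R^p$. Here $d_1$ is the disturbance, $d_2$ is the driving input, and $E_2$ is the \emph{driving matrix}. A system is \emph{stable} if its state matrix is Hurwitz. Let
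\begin{equation*}
G=C_1(sI-A_1)^{-1}B_1,\quad H=C_1(sI-A_1)^{-1}E_1 .
\end{equation*}
The following holds throughout.

\begin{assumption}\label{as:stable}
$A_1$ is Hurwitz, $C_1\ne0$, and $1\le r<n$.
\end{assumption}

For $\gamma,\delta,\mu>0$ and $w=\col(u_1,u_2,d_1)$, define $Q\succ0$ by
\begin{equation*}
w^\top Qw=\gamma|u_1-u_2|^2+\delta|u_1|^2+\delta|u_2|^2+\mu|d_1|^2 .
\end{equation*}

\begin{definition}\label{def:rom}
A stable $\Sigma^r$ is a $(\gamma,\delta)$-ROM of $\Sigma^n$ if there are $\epsilon,\eta,\mu>0$ such that, for each $w\in\mathcal L_2$, some $d_2\in\mathcal L_2$ achieves
\begin{equation}\label{eq:sim}
\norm{y_1-y_2}^2+\eta\norm{d_2}^2\le\norm{w}_Q^2-\epsilon\norm{w}^2 .
\end{equation}
\end{definition}

With $x=\col(x_1,x_2)$, write the two systems together as
\begin{equation*}
\dot x=Ax+Bd_2+Ew,\quad \col(y_1-y_2,d_2)=Cx+Dd_2 .
\end{equation*}
For $R=\operatorname{diag}(I,\eta I)$, consider the conditions $X\succ0$ and
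\begin{equation}\label{eq:bmi}
\begin{bmatrix}
AX+B\Pi+(AX+B\Pi)^\top&*&*\\
E^\top&-Q&*\\
CX+D\Pi&0&-R^{-1}
\end{bmatrix}\prec0 ,
\end{equation}
where $*$ is determined by symmetry. The last block is $-R$ in \cite{BBG}, which only replaces $\eta$ by $1/\eta$. We use the strict bounded real lemma \cite{GA} in the following form.

\begin{lemma}\label{lem:brl}
For fixed systems and constants, \eqref{eq:bmi} has a solution $X\succ0$, $\Pi$ if and only if there are $F$ and $\epsilon>0$ such that $A+BF$ is Hurwitz and $d_2=Fx$ satisfies \eqref{eq:sim} for all $w\in\mathcal L_2$. Given a solution, one may take $F=\Pi X^{-1}$, and then, for all $(x,w)\ne0$,
\begin{equation}\label{eq:diss}
2x^\top X^{-1}\dot x+|y_1-y_2|^2<w^\top Qw .
\end{equation}
\end{lemma}

\subsection{Problem Statement}
The design problem of \cite{BBG} is
\begin{equation*}
\text{Problem }\mathcal P_1:\quad J_r=\inf\,(\gamma+\delta)\ \text{ subject to \eqref{eq:bmi}},
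\end{equation*}
over $A_2,B_2,C_2,X\succ0,\Pi$ and $\gamma,\delta>0$. As in Definition \ref{def:rom}, the constants $\mu,\eta>0$ may be chosen freely. The matrix $E_2$ is not specified in \cite{BBG}. In Sections \ref{sec:exact}--\ref{sec:hard} we assume the following.

\begin{assumption}\label{as:drive}
Either $E_2$ is a design variable, or it is prescribed and $\rank E_2\ge\bar r:=\min\{r,\rank C_1\}$.
\end{assumption}

\begin{problem}\label{prob}
Given $\Sigma^n$ and $r$:
\begin{enumerate}
\item find $J_r$ and all $(\gamma,\delta,\mu)$ for which \eqref{eq:bmi} is feasible;
\item compute, by convex optimization, a stable ROM whose value $\gamma+\delta$ is within a guaranteed factor of $J_r$;
\item determine how small this factor can be.
\end{enumerate}
\end{problem}

\section{Optimal $(\gamma,\delta)$-Model Order Reduction}\label{sec:exact}
The output of a ROM of order $r$ stays in a subspace of dimension at most $r$. We show that this is the only obstruction in $\mathcal P_1$. For a stable transfer matrix $T$ with $p$ rows, let
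\begin{equation*}
\rho_r(T)=\min_{P}\norm{(I-P)T}_\infty^2 ,
\end{equation*}
where $P$ ranges over projectors of rank at most $r$. This is a squared Kolmogorov width of the frequency response. Given $\gamma,\delta,\mu>0$, set
\begin{equation}\label{eq:T}
\beta=\delta+\frac{\gamma\delta}{\gamma+\delta},\qquad
T=\begin{bmatrix}G/\sqrt\beta& H/\sqrt\mu\end{bmatrix}.
\end{equation}
Then $\delta\le\beta\le\gamma+\delta$. Minimizing over $u_2$ gives
\begin{equation}\label{eq:beta}
w^\top Qw\ge\beta|u_1|^2+\mu|d_1|^2,
\end{equation}
with equality for $u_2=\gamma u_1/(\gamma+\delta)$. Also, for every matrix $M$,
\begin{equation}\label{eq:mu}
\norm{MT}_\infty^2\le\norm{MG}_\infty^2/\delta+\norm{MH}_\infty^2/\mu .
\end{equation}

We begin by turning a projector into a ROM. Let $E_2\ne0$, and let $P$ be a projector with $\rank P\le\rank E_2$. Choose $V\in\mathbb R^{p\times r}$ with $VV^\top=P$ and $\im V^\top\subseteq\im E_2$. For $a,\kappa,\eta>0$, put $\tau=\kappa/(1+\kappa)$, $b=\sqrt{\kappa\eta}\,\norm{E_2^+}$, and
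\begin{equation}\label{eq:rom}
\begin{gathered}
A_2=-aI,\qquad B_2=0,\qquad C_2=abV,\\
d_2=(\tau/b)E_2^+V^\top C_1x_1 .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:rom}
The stable ROM \eqref{eq:rom} satisfies
\begin{equation}\label{eq:rombound}
\norm{y_1-y_2}^2+\eta\norm{d_2}^2\le\norm{y_1}_{I-\tau P}^2+a^{-2}\norm{\dot y_1}^2 .
\end{equation}
It is a $(\gamma,\delta)$-ROM, and \eqref{eq:bmi} is solvable for it, whenever
\begin{equation}\label{eq:romcond}
\norm{(I-\tau P)^{1/2}T}_\infty^2+a^{-2}\norm{sT}_\infty^2<1 .
\end{equation}
If $\norm{(I-P)T}_\infty<1$, then \eqref{eq:romcond} holds for all large $\kappa$ and $a$.
\end{lemma}
\begin{proof}
Since $E_2d_2=(\tau/b)V^\top y_1$, we have $y_2=\frac{\tau a}{s+a}Py_1$. Further, $\eta|d_2|^2\le\tau^2|Py_1|^2/\kappa$ and
\begin{equation*}
\Big|1-\frac{\tau a}{j\omega+a}\Big|^2=\frac{(1-\tau)^2a^2+\omega^2}{a^2+\omega^2}\le(1-\tau)^2+\frac{\omega^2}{a^2}.
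\end{equation*}
Split $y_1$ into $(I-P)y_1$ and $Py_1$. Parseval's identity and $(1-\tau)^2+\tau^2/\kappa=1-\tau$ give \eqref{eq:rombound}.

By \eqref{eq:beta}, the right side of \eqref{eq:rombound} is at most $\norm w_Q^2$ times the left side of \eqref{eq:romcond}. As $Q\succ0$, \eqref{eq:romcond} implies \eqref{eq:sim}. The matrix $A+BF$ is block triangular with diagonal blocks $A_1$ and $-aI$, so Lemma \ref{lem:brl} applies. Finally, $\tau\to1$ as $\kappa\to\infty$, and $\norm{sT}_\infty$ is finite because $T$ is strictly proper.
\end{proof}

The next theorem settles the first part of Problem \ref{prob}.

\begin{theorem}\label{thm:exact}
Suppose that Assumption \ref{as:stable} holds. For $\gamma,\delta,\mu>0$ and $T$ as in \eqref{eq:T}, the following are equivalent:
\begin{enumerate}
\item[(a)] \eqref{eq:bmi} is solvable for some $\eta>0$ and some ROM of order $r$, stable or not;
\item[(b)] $\rho_r(T)<1$;
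\item[(c)] for every $\eta>0$ and every $E_2$ with $\rank E_2\ge\bar r$, \eqref{eq:bmi} is solvable for a stable $(\gamma,\delta)$-ROM of the form \eqref{eq:rom}.
\end{enumerate}
Consequently, under Assumption \ref{as:drive},
\begin{equation}\label{eq:value}
J_r=\rho_r(G).
\end{equation}
\end{theorem}
\begin{proof}
Assume (a), and let $P$ be the projector onto $\im C_2$. Then $|(I-P)y_1|\le|y_1-y_2|$ at all times. Lemma \ref{lem:brl} with $u_2=\gamma u_1/(\gamma+\delta)$ gives
\begin{equation*}
\norm{(I-P)y_1}^2\le(\beta-\epsilon)\norm{u_1}^2+(\mu-\epsilon)\norm{d_1}^2 ,
\end{equation*}
which proves (b).

Assume (b). The minimum $\rho_r(T)$ is attained by a projector of rank at most $\bar r$, since the projector onto $\im C_1$ has zero error. Lemma \ref{lem:rom} then gives (c). Clearly (c) implies (a).

By (b), every feasible point has $\rho_r(G)<\beta\le\gamma+\delta$. Conversely, if $\delta>\rho_r(G)$ and $\gamma>0$, then \eqref{eq:mu} gives (b) for large $\mu$. This proves \eqref{eq:value}.
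\end{proof}

\begin{remark}\label{rem:stability}
Since \eqref{eq:bmi} is strict, $\gamma$ can be decreased at every feasible point, so $\mathcal P_1$ has no minimizer. Also, \eqref{eq:bmi} does not force $A_2$ to be Hurwitz, contrary to \cite[Theorem III.1]{BBG}. Take $r=1$, $A_2=E_2=1$, $B_2=0$, $C_2=0$ and $d_2=-2x_2$. Then $A+BF$ is Hurwitz and $x_2\equiv0$, so \eqref{eq:bmi} is solvable for large $\delta$ and $\mu$ by Lemma \ref{lem:brl}. Theorem \ref{thm:exact} shows that stability can nevertheless be imposed at no cost.
\end{remark}

\section{Near-Optimal Reduction via LMIs}\label{sec:lmi}
It remains to find a good projector. In this section, $T=C_1(sI-A_1)^{-1}\tilde B$ for any real $\tilde B$, which covers both $G$ and \eqref{eq:T}. The norms $\norm{MT}_\infty$ depend on $\tilde B$ only through $\tilde B\tilde B^\top$, so we may assume that $\tilde B$ has at most $n$ columns. Let $c=\rank C_1-r$. If $c\le0$, the projector onto $\im C_1$ has zero error, and we return it as $P_0$. We therefore assume $1\le c\le n-1$.

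We treat semidefinite programs (SDPs), eigenvalue and root computations, and elementary functions as exact steps. We do not analyze rounding errors.

\subsection{Sampling and Sign Selection}
The first lemma replaces the imaginary axis by $n$ frequencies. It is derived in Appendix \ref{app:sample} from Clark's orthogonal bases \cite{Clark}.

\begin{lemma}\label{lem:sample}
Let $\chi(s)=\det(sI-A_1)$. The polynomial $\re(\chi(j\omega)^2)$ has exactly $n$ positive roots $\omega_1,\dots,\omega_n$. With $T_i=T(j\omega_i)$, every real matrix $M$ satisfies
\begin{equation*}
\norm{MT}_\infty^2\le2\max_i\norm{MT_i}^2 .
\end{equation*}
\end{lemma}

The second lemma is a deterministic form of a standard bound on quadratic forms in random signs (cf.\ \cite{HKZ}). It is proved in Appendix \ref{app:sign}.

\begin{lemma}\label{lem:sign}
For $1\le i\le n$, let $\alpha_i>0$, and let $M_i\succeq0$ be real $p\times p$ matrices with $\tr M_i\le2/5$. In polynomially many steps, one can deterministically find $\xi\in\{-1,1\}^p$ with
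\begin{equation*}
\sum_i\alpha_i\exp(\xi^\top M_i\xi)\le\sqrt5\sum_i\alpha_i .
\end{equation*}
\end{lemma}

\subsection{Removing One Direction at a Time}
Starting from $\im C_1$, we discard one direction per step until $r$ remain. When $k$ directions are still to be discarded, let $P_k$ be the projector onto the current subspace. Over $t$ and real symmetric $W$, we solve
\begin{align*}
&\text{Problem }\mathcal S_k:\quad t_k=\min\ t\quad\text{subject to}\\
&\quad 0\preceq W\preceq P_k,\qquad \tr W=k,\\
&\quad T_i^*WT_i\preceq tI,\quad \tr(T_i^*WT_i)\le kt,\quad 1\le i\le n .
\end{align*}
The matrix $W$ relaxes the projector onto the $k$ directions. The last constraint limits the error caused by one direction, and the constraint before it limits how the errors of different steps add up.

Algorithm \ref{alg} forms a signed sum of the eigenvectors of $W$, as in \cite{NRT,VVYZ}, but extracts a single vector and then solves a new SDP. The signs control a matrix exponential potential in the manner of \cite{AW,WX}.

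\begin{algorithm}[t]
\caption{Selection of the output subspace}\label{alg}
\begin{algorithmic}[1]
\STATE Let $P_c$ project onto $\im C_1$; set $S_1=\dots=S_n=0$.
\FOR{$k=c,c-1,\dots,1$}
\STATE Solve $\mathcal S_k$ to obtain $t_k$ and $W$.
\STATE By an eigendecomposition, write $W/k=ZZ^\top$ with $Z\in\mathbb R^{p\times p}$ and $Z^\top Z$ diagonal.
\STATE Set $L_i=T_i^*Z/\sqrt{5t_k}$, or $L_i=0$ if $t_k=0$.
\STATE Set $\alpha_i=\tr e^{S_i}$ and $D_i=e^{S_i}/\alpha_i$.
\STATE Get $\xi$ from Lemma \ref{lem:sign} with $M_i=\re\big(L_i^*(I+kD_i)L_i\big)$.
\STATE Set $v_k=Z\xi$ and $P_{k-1}=P_k-v_kv_k^\top$.
\STATE Replace each $S_i$ by $S_i+z_iz_i^*$, where $z_i=L_i\xi$.
\ENDFOR
\RETURN $P_0$ and $t_*=\max_kt_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Under Assumption \ref{as:stable} and for $c\ge1$, Algorithm \ref{alg} returns a projector $P_0$ of rank $r$ and a number $t_*$ with
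\begin{equation*}
t_*\le\rho_r(T)\le\norm{(I-P_0)T}_\infty^2\le30\,t_*\ln n .
\end{equation*}
\end{theorem}
\begin{proof}
\emph{Step 1: feasibility and the lower bound.} Suppose that $P_k$ is a projector of rank $r+k$, as is true for $k=c$. Let $P$ attain $\rho_r(T)$. The space $\ker P\cap\im P_k$ has dimension at least $k$. Let $W'$ be the projector onto a $k$-dimensional subspace of it. Then $W'\preceq P_k$ and $W'\preceq I-P$. Hence $T_i^*W'T_i\preceq\rho_r(T)I$. This matrix has rank at most $k$, so its trace is at most $k\rho_r(T)$. Thus $\mathcal S_k$ is feasible and $t_k\le\rho_r(T)$. The minimum is attained by compactness.

The constraints of $\mathcal S_k$ give
\begin{equation*}
L_iL_i^*\preceq\frac{1}{5k}I,\qquad\tr(L_iL_i^*)\le\frac15 .
\end{equation*}
Since $D_i\succ0$ and $\tr D_i=1$, we have $M_i\succeq0$ and
\begin{equation*}
\tr M_i=\tr(L_iL_i^*)+k\tr(D_iL_iL_i^*)\le2/5 .
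\end{equation*}
So Lemma \ref{lem:sign} applies. As $Z^\top Z$ is diagonal, $|v_k|^2=\tr(Z^\top Z)=1$. Also $v_k\in\im W\subseteq\im P_k$. Therefore $P_{k-1}$ is a projector of rank $r+k-1$, which completes the induction.

\emph{Step 2: growth of the potential.} Let $\Phi=\sum_i\tr e^{S_i}$. For $z\ne0$,
\begin{equation*}
e^{zz^*}=I+\frac{e^{|z|^2}-1}{|z|^2}zz^*\preceq I+e^{|z|^2}zz^* ,
\end{equation*}
and the resulting bound also holds for $z=0$. We use the Golden--Thompson inequality, $\tr e^{S+S'}\le\tr(e^Se^{S'})$ for Hermitian $S,S'$, and then $y\le e^{y-1}$ with $y=kz_i^*D_iz_i$. This gives
\begin{align*}
\tr e^{S_i+z_iz_i^*}
&\le\alpha_i\big(1+e^{|z_i|^2}z_i^*D_iz_i\big)\\
&\le\alpha_i\Big(1+\frac{1}{ek}\exp\big(|z_i|^2+kz_i^*D_iz_i\big)\Big).
\end{align*}
The last exponent equals $\xi^\top M_i\xi$. By Lemma \ref{lem:sign} and $\sqrt5<e$, step $k$ multiplies $\Phi$ by at most $1+1/k$. Initially $\Phi\le n^2$. At termination,
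\begin{equation*}
\Phi\le n^2\prod_{k=1}^c\frac{k+1}{k}=n^2(c+1)\le n^3 ,
\end{equation*}
and so $S_i\preceq3\ln n\cdot I$ for every $i$.

\emph{Step 3: the upper bound.} At step $k$ we have $T_i^*v_kv_k^\top T_i=5t_kz_iz_i^*$. This includes the case $t_k=0$, in which $T_i^*Z=0$. Since $P_cT_i=T_i$, the final matrices $S_i$ satisfy
\begin{equation*}
T_i^*(I-P_0)T_i=\sum_{k=1}^cT_i^*v_kv_k^\top T_i\preceq5t_*S_i .
\end{equation*}
Hence $\norm{(I-P_0)T_i}^2\le15\,t_*\ln n$, and Lemma \ref{lem:sample} finishes the proof.
\end{proof}

Combining Theorems \ref{thm:exact} and \ref{thm:alg} gives our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:stable} and \ref{as:drive} hold. Fix any $\eta>0$ and let $\Lambda=30\ln n$. By solving $\max\{\rank C_1-r,0\}$ SDPs, one obtains either of the following:
\begin{enumerate}
\item[(a)] for any $\nu>0$, a stable $(\gamma,\delta)$-ROM of order $r$, feasible for $\mathcal P_1$, with $\gamma+\delta\le\Lambda J_r+\nu$;
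\item[(b)] for any given $(\gamma,\delta,\mu)$ that is feasible at order $r$, a stable ROM of order $r$ for which \eqref{eq:sim} and \eqref{eq:bmi} hold with $(\Lambda\gamma,\Lambda\delta,\Lambda\mu)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $E_2$ is free, take $E_2=I$. For (a), compute $P_0$ for $G$, and set $\gamma=\nu/2$ and $\delta=\norm{(I-P_0)G}_\infty^2+\nu/2$. By \eqref{eq:mu}, Lemma \ref{lem:rom} applies with $P=P_0$ once $\mu$ is large. The bound follows from Theorem \ref{thm:alg} and \eqref{eq:value}.

For (b), compute $P_0$ for the matrix $T$ in \eqref{eq:T}. Theorem \ref{thm:exact} gives $\rho_r(T)<1$, so $\norm{(I-P_0)T}_\infty^2<\Lambda$. Multiplying $(\gamma,\delta,\mu)$ by $\Lambda$ divides $T$ by $\sqrt\Lambda$, and Lemma \ref{lem:rom} applies again.
\end{proof}

\begin{remark}\label{rem:one}
One SDP gives a constant factor if the order may grow. Let $W$ solve $\mathcal S_c$, and let $r\le r'<\rank C_1$. Let $P'$ project onto $r'$ leading eigenvectors of $P_c-W$ in $\im C_1$. Since $P_c-W\succeq0$ has trace $r$, its remaining eigenvalues are at most $r/(r'+1)$. Thus $W\succeq(1-\frac r{r'+1})(P_c-P')$, and Lemma \ref{lem:sample} gives
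\begin{equation*}
\norm{(I-P')T}_\infty^2\le\frac{2(r'+1)}{r'+1-r}\,\rho_r(T).
\end{equation*}
The factor is $4$ at order $2r-1$. At order $r$ it is $2(r+1)$, which is better than $\Lambda$ for small $r$.
\end{remark}

\section{Limits of Efficient Reduction}\label{sec:hard}
We now turn to the last part of Problem \ref{prob}. The first step encodes a list of vectors in a frequency response.

\begin{lemma}\label{lem:embed}
For $h_1,\dots,h_\ell\in\mathbb R^p$ and $\zeta=1/(8\ell)$, let
\begin{equation*}
G(s)=\sum_{i=1}^\ell h_ig_i(s),\qquad g_i(s)=\frac{\zeta s}{s^2+\zeta s+i^2}.
\end{equation*}
Then, for every $v\in\mathbb R^p$,
\begin{equation*}
\tfrac34\max_i|v^\top h_i|\le\norm{v^\top G}_\infty\le\tfrac54\max_i|v^\top h_i| .
\end{equation*}
\end{lemma}
\begin{proof}
Let $\omega\ge0$. We have $|g_i(j\omega)|\le1$, and $g_i(j\omega)=1$ at $\omega=i$. If $|\omega-i|\ge1/2$, then
\begin{equation*}
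|g_i(j\omega)|\le\frac{\zeta\omega}{|i-\omega|(i+\omega)}\le\frac1{4\ell}.
\end{equation*}
At most one index has $|\omega-i|<1/2$, which gives the upper bound. For the lower bound, evaluate at $\omega=i$ for a maximizing index $i$.
\end{proof}

A \emph{projection game} consists of a bipartite graph on $\mathcal U\cup\mathcal V$, label sets of size at most $K$ for the two sides, and a map $\pi_e$ from left labels to right labels for each edge $e$. Its value $\mathrm{val}$ is the maximum, over labelings of the vertices, of the probability that a random edge $e$ has endpoint labels matched by $\pi_e$. We use two known results.
\begin{enumerate}
\item[(G1)] For every $\theta>0$ there is a constant $K$ for which it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le\theta$ (the PCP theorem with parallel repetition \cite{Raz}).
\item[(G2)] For every $\varepsilon>0$, there is a quasi-polynomial-time reduction from SAT to games of size $N$ with $K=O(\log N)$. Satisfiable formulas give $\mathrm{val}\ge1/2$, and unsatisfiable ones give $\mathrm{val}\le(\log N)^{-1+\varepsilon}$ \cite[Section 1.1.2 and the proof of Theorem 1.4]{MZ}.
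\end{enumerate}
The passage from games to a quadratic form below is a positive semidefinite variant of the reduction in \cite{ABHKS}. We claim novelty only for its consequence for $\mathcal P_1$.

\begin{theorem}\label{thm:hard}
Consider stable FOMs with rational data, with $r$ part of the input and under Assumption \ref{as:drive}. Approximating $J_r$ within any constant factor is NP-hard. For every $\varepsilon>0$, no polynomial-time algorithm approximates $J_r$ within $(\ln n)^{1-\varepsilon}$ for all large $n$, unless every problem in NP is solvable in quasi-polynomial time. Both claims hold even for $m=1$, $E_1=0$ and $r=p-1$.
\end{theorem}
\begin{proof}
Take a game with $\mathrm{val}\ge1/2$ or $\mathrm{val}\le\theta$, where $\theta>0$ is rational. By duplicating labels, assume that there are exactly $K\ge2$ left labels. Let $p=|\mathcal U|K$, and split $x\in\mathbb R^p$ into blocks $x_{\mathsf u}\in\mathbb R^K$, $\mathsf u\in\mathcal U$. Let $\mathcal B$ be the set of $x$ whose blocks all have $\ell_1$ norm at most one. Listing the sign vectors of each block, we can write
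\begin{equation*}
\mathcal B=\{x:|b_i^\top x|\le1,\ 1\le i\le\ell\},\qquad\ell=|\mathcal U|2^K .
\end{equation*}
Let $\Gamma_e$ be the zero-one matrix of $\pi_e$. For a random edge $e=(\mathsf u,\mathsf v)$, define
\begin{equation*}
f(x)=\mathbb E_{\mathsf v}\big|\mathbb E[\Gamma_ex_{\mathsf u}\mid\mathsf v]\big|^2 .
\end{equation*}

We claim that $\mathrm{val}^2\le\max_{\mathcal B}f\le\mathrm{val}$. For the first inequality, let the $x_{\mathsf u}$ be the indicator vectors of an optimal labeling. The entry of $\mathbb E[\Gamma_ex_{\mathsf u}\mid\mathsf v]$ at the label of $\mathsf v$ is the conditional probability of a match, and Jensen's inequality applies. For the second, the convex function $f$ is maximized at a vertex of $\mathcal B$. There, each $x_{\mathsf u}$ is plus or minus the indicator of a label $l_{\mathsf u}$. The entries of $\mathbb E[\Gamma_ex_{\mathsf u}\mid\mathsf v]$ are bounded in modulus by $\Pr[\pi_e(l_{\mathsf u})=l\mid\mathsf v]$, so its squared norm is at most the largest of these probabilities. Giving $\mathsf v$ a maximizing label $l$ proves the claim.

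The form $\tilde f(x)=f(x)+\theta|x|^2/|\mathcal U|$ is positive definite, and $f\le\tilde f\le f+\theta$ on $\mathcal B$. In its $LDL^\top$ factorization, round the square roots of the pivots down to powers of two. In polynomial time, this gives a rational invertible $U$ with $|Ux|^2\le\tilde f(x)\le4|Ux|^2$. For $h_i=U^{-\top}b_i$, homogeneity yields
\begin{equation*}
\min_{|v|=1}\max_i|v^\top h_i|^2=\Big(\max_{x\in\mathcal B}|Ux|^2\Big)^{-1}.
\end{equation*}
This number is at most $16$ if $\mathrm{val}\ge1/2$, and at least $1/(2\theta)$ if $\mathrm{val}\le\theta$.

Realize the system of Lemma \ref{lem:embed} with $n=2\ell$ states, and let $r=p-1<n$. By \eqref{eq:value}, $J_r=\min_{|v|=1}\norm{v^\top G}_\infty^2$. Hence $J_r\le25$ in the first case and $J_r\ge9/(32\theta)$ in the second. With (G1), the reduction takes polynomial time and the gap is an arbitrarily large constant. With (G2) applied to $\varepsilon/2$, it takes time $N^{O(1)}$, so $\ln n=O(\log N)$. The gap is then $\Omega((\log N)^{1-\varepsilon/2})$, which exceeds $(\ln n)^{1-\varepsilon}$ for large $N$.
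\end{proof}

\section{Reduction with Restricted Driving Inputs}\label{sec:restricted}
The ROM \eqref{eq:rom} may use $r$ driving signals and a large gain. We now limit each of these resources in turn.

\subsection{Driving Matrices of Any Rank}
Let $J_r(E_2)$ be the value of $\mathcal P_1$ for a prescribed $E_2$ of rank $q$. For $\lambda>0$, write
\begin{equation*}
\mathcal R(Y)=A_1^\top Y+YA_1+YB_1B_1^\top Y/\lambda ,
\end{equation*}
and consider symmetric $n\times n$ matrices with
\begin{equation}\label{eq:rank}
0\prec Y_0\preceq Y,\quad\rank(Y-Y_0)\le r-q,\quad\mathcal R(Y_0)\prec0 .
\end{equation}
We need the filtering case of the reduced order synthesis theorem of \cite{GA}; see also \cite{GW}.

\begin{lemma}\label{lem:filter}
Let $F_1\in\mathbb R^{q\times n}$. Suppose that \eqref{eq:rank} holds and that $\mathcal R(Y)+C_1^\top C_1$ is negative definite on $\ker F_1$. Then there is a stable system $\mathcal F=(A_f,B_f,C_f,D_f)$ with $r-q$ states such that $\norm{G-\mathcal FF_1(sI-A_1)^{-1}B_1}_\infty^2<\lambda$.
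\end{lemma}

The following result eliminates all ROM variables from $\mathcal P_1$.

\begin{theorem}\label{thm:rank}
Suppose that Assumption \ref{as:stable} holds and $1\le q\le r$. Then $J_r(E_2)<\lambda$ if and only if \eqref{eq:rank} has a solution for which $\mathcal R(Y)+C_1^\top C_1$ has at least $n-q$ negative eigenvalues. The value does not change if the ROM is required to be stable. Further, $\rho_r(G)\le J_r(E_2)\le\rho_q(G)$.
\end{theorem}
\begin{proof}
Choose coordinates $x_2=\col(x_a,x_b)$, $x_a\in\mathbb R^q$, in which $\im E_2=\{x_b=0\}$.

\emph{Only if:} Take a feasible point with $\gamma+\delta<\lambda$, and partition $\Omega=X^{-1}$ according to $(x_1,x_a,x_b)$. For $u_2=0$, $d_1=0$ and $x\ne0$, \eqref{eq:diss} gives
\begin{equation}\label{eq:diss2}
2x^\top\Omega\dot x+|y_1-y_2|^2<\lambda|u_1|^2 .
\end{equation}
Let $Y=\Omega_{11}-\Omega_{1a}\Omega_{aa}^{-1}\Omega_{a1}$, and let $Y_0\succ0$ be the Schur complement of the whole $x_2$ block of $\Omega$. Eliminating first $x_a$ and then $x_b$ shows that $Y-Y_0$ is positive semidefinite of rank at most $r-q$.

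For each $x_1\ne0$ there is an $x_2$ with $\Omega x=\col(Y_0x_1,0)$. With $u_1=B_1^\top Y_0x_1/\lambda$, \eqref{eq:diss2} gives $x_1^\top\mathcal R(Y_0)x_1<0$. This proves \eqref{eq:rank}.

Next, let $0\ne x_1\in\ker\Omega_{a1}$ and $x_2=0$. Then $\Omega x=\col(Yx_1,0,\Omega_{b1}x_1)$, $\dot x_b=0$ and $y_2=0$. With $u_1=B_1^\top Yx_1/\lambda$, \eqref{eq:diss2} gives $x_1^\top(\mathcal R(Y)+C_1^\top C_1)x_1<0$. Since $\dim\ker\Omega_{a1}\ge n-q$, the eigenvalue condition follows.

\emph{If:} Choose $F_1\in\mathbb R^{q\times n}$ such that $\mathcal R(Y)+C_1^\top C_1$ is negative definite on $\ker F_1$. Take $\mathcal F$ from Lemma \ref{lem:filter}, and take $\Xi$ with $E_2\Xi=\col(I_q,0)$. For $a,b>0$, set $B_2=0$, $d_2=b^{-1}\Xi F_1x_1$, and
\begin{equation*}
A_2=\begin{bmatrix}-aI&0\\B_f&A_f\end{bmatrix},\qquad C_2=ab\begin{bmatrix}D_f&C_f\end{bmatrix}.
\end{equation*}
Both $A_2$ and $A+BF$ are Hurwitz, and $y_2=\frac a{s+a}\mathcal FF_1x_1$. Fix $\eta>0$. Let $g$ and $h$ be the $\mathcal L_2$ gains from $u_1$ and from $d_1$ to $\col(y_1-y_2,\sqrt\eta\,d_2)$. Since $\norm{s(sI-A_1)^{-1}B_1}_\infty$ is finite, $g$ tends to the filtering error of Lemma \ref{lem:filter} as $a,b\to\infty$. Fix $a,b$ with $g^2<\lambda$. Choose $\gamma,\delta$ with $g^2<\delta<\gamma+\delta<\lambda$, and then $\mu$ with $g^2/\delta+h^2/\mu<1$. The Cauchy--Schwarz inequality gives \eqref{eq:sim}, and Lemma \ref{lem:brl} gives \eqref{eq:bmi}.

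Finally, the lower bound on $J_r(E_2)$ follows from \eqref{eq:value} with $E_2$ free. The upper bound follows from Lemma \ref{lem:rom} and \eqref{eq:mu}.
\end{proof}

\subsection{Driving Channels of Bounded Gain}
The weight $\eta$ has no effect in Theorem \ref{thm:exact}, because the ROM can amplify a small driving input. To prevent this, call a feasible point \emph{$\kappa$-bounded} if $A_2$ is Hurwitz and
\begin{equation*}
\norm{C_2(sI-A_2)^{-1}E_2}_\infty^2\le\kappa\eta .
\end{equation*}
Let $J_{r,\kappa}$ and $\delta_{r,\kappa}$ be the infima of $\gamma+\delta$ and of $\delta$ over such points, with $E_2$ free. Let $e_k$ be the infimum of $\norm{G-\hat G}_\infty$ over stable strictly proper $\hat G$ of order at most $k$.

\begin{theorem}\label{thm:gain}
Suppose that Assumption \ref{as:stable} holds. Let $\kappa>0$ and $\tau=\kappa/(1+\kappa)$.
\begin{enumerate}
\item[(a)] $J_{r,\kappa}=\min_P\norm{(I-\tau P)^{1/2}G}_\infty^2$, over projectors of rank at most $r$. The projector $P_0$ computed for $G$ is within a factor $1+30\ln n$ of this minimum.
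\item[(b)] If $r\ge p$, then $e_r^2\le2(1+\kappa)\,\delta_{r,\kappa}\le e_{r-p}^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take a $\kappa$-bounded point, and let $P$ project onto $\im C_2$. For $u_2=0$ and $d_1=0$ we have $\norm{y_2}^2\le\kappa\eta\norm{d_2}^2$. The minimum of $|y_1-y_2|^2+|y_2|^2/\kappa$ over $y_2\in\im P$ is $y_1^\top(I-\tau P)y_1$. Thus \eqref{eq:sim} gives $\norm{(I-\tau P)^{1/2}G}_\infty^2\le\gamma+\delta$.

Conversely, for any $P$, the ROM \eqref{eq:rom} with $E_2=I$ obeys the gain bound. By \eqref{eq:mu}, it satisfies \eqref{eq:romcond} for all $\gamma>0$ and $\delta>\norm{(I-\tau P)^{1/2}G}_\infty^2$ once $\mu$ and $a$ are large. This proves the formula.

Since $I-\tau P$ dominates both $(1-\tau)I$ and $I-P$, the value $J_{r,\kappa}$ is at least $(1-\tau)\norm G_\infty^2$ and at least $\rho_r(G)$. The claim on $P_0$ now follows from $I-\tau P_0\preceq(1-\tau)I+(I-P_0)$ and Theorem \ref{thm:alg}.

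(b) For a $\kappa$-bounded point, let $G_2=C_2(sI-A_2)^{-1}B_2$, $u_1=u_2=u$ and $d_1=0$. By the Cauchy--Schwarz inequality and \eqref{eq:sim},
\begin{align*}
\norm{(G-G_2)u}^2&\le\big(\norm{y_1-y_2}+\sqrt{\kappa\eta}\,\norm{d_2}\big)^2\\
&\le2(1+\kappa)\delta\norm u^2 .
\end{align*}
This is the lower bound.

For the upper bound, take a stable strictly proper $\hat G$ with $r-p$ states and input $u_2$. Add to its output that of the $p$-state model \eqref{eq:rom} with $P=V=E_2=I$, driven by $\tilde y=y_1-\hat Gu_2$ in place of $y_1$. This ROM obeys the gain bound, $d_2$ is a static state feedback, and $A+BF$ is block triangular and Hurwitz. The proof of \eqref{eq:rombound} bounds the left side of \eqref{eq:sim} by $\norm{\tilde y}^2/(1+\kappa)+a^{-2}\norm{\dot{\tilde y}}^2$. Now
\begin{equation*}
\tilde y=(G-\hat G)\tfrac{u_1+u_2}2+(G+\hat G)\tfrac{u_1-u_2}2+Hd_1 ,
\end{equation*}
so $\norm{\tilde y}^2$ is at most $\norm w_Q^2$ times
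\begin{equation*}
\frac{\norm{G-\hat G}_\infty^2}{2\delta}+\frac{\norm{G+\hat G}_\infty^2}{4\gamma}+\frac{\norm H_\infty^2}\mu .
\end{equation*}
The gain from $w$ to $\dot{\tilde y}$ is finite and independent of $a$. Hence every $\delta>\norm{G-\hat G}_\infty^2/(2+2\kappa)$ is feasible for large $\gamma$, $\mu$ and $a$.
\end{proof}

\begin{remark}
Let $\sigma_i^H$ be the Hankel singular values of $G$. For $r\ge p$, part (b) and the bounds on $e_k$ in \cite{Glover} give the a priori estimate
\begin{equation*}
\sigma_{r+1}^H\le\sqrt{2(1+\kappa)\delta_{r,\kappa}}\le2\textstyle\sum_{i>r-p}\sigma_i^H .
\end{equation*}
\end{remark}

\section{Examples}\label{sec:examples}
We give two examples that can be evaluated by hand.

\subsection{Double-Pendulum and Building Models}
These two case studies of \cite{BBG} have one output. By \eqref{eq:value}, $J_r=0$ for every $r\ge1$ and every $E_2\ne0$. For the double pendulum, \cite{BBG} reports $\gamma+\delta=0.0074$ at order two. The ROM \eqref{eq:rom} achieves any positive value at order one. With bounded gain, Theorem \ref{thm:gain} gives $J_{r,\kappa}=\norm G_\infty^2/(1+\kappa)$.

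\subsection{Identical Decoupled Channels}
Let $G=(s+1)^{-1}I_p$, $n=p$ and $r=p-1$, so that $J_r=1$. The direct analogue of the relaxation in \cite{VVYZ} requires $0\preceq W\preceq I$, $\tr W=1$, and $G^*WG\preceq tI$ at all frequencies. It accepts $W=I/p$ with $t=1/(r+1)$. In contrast, the trace constraints of $\mathcal S_1$ force $t_1=\max_i(1+\omega_i^2)^{-1}$, which is at least $1/2$ by Lemma \ref{lem:sample}.

\section{Discussion, Conclusion and Future Works}\label{sec:conclusion}
For stable FOMs, and a driving matrix that is free or of sufficient rank, we determined the optimum of $(\gamma,\delta)$-model order reduction and approached it within $30\ln n$ by a sequence of SDPs. Unless NP has quasi-polynomial-time algorithms, no polynomial-time method can lower the exponent of $\ln n$.

The formula for $J_r$ also shows what the objective measures. Nearly optimal ROMs can ignore their own input and follow a projection of the FOM output. Thus $\gamma+\delta$ measures how well the outputs can be compressed, and under Assumption \ref{as:drive} it is informative only when $\rank C_1>r$, as for a digital twin of a spatial field. With few outputs, it is more meaningful to bound the driving gain and minimize $\delta$. Theorem \ref{thm:gain} ties that problem to classical $\mathcal H_\infty$ reduction.

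The conditions of Theorem \ref{thm:rank} are not convex, and we have no approximation guarantee when $\rank E_2<\bar r$. This case remains open. We have not optimized the constant $30$ or tested Algorithm \ref{alg} numerically.

\appendices
\section{Proof of Lemma \ref{lem:sample}}\label{app:sample}
Let $\phi(\omega)=2\arg\chi(j\omega)$, taken continuous with $\phi(0)=0$. As $\chi$ is real and Hurwitz, $\phi$ is odd, $\phi'>0$, and $\phi$ maps $\mathbb R$ onto $(-n\pi,n\pi)$. Since $\re(\chi(j\omega)^2)=|\chi(j\omega)|^2\cos\phi(\omega)$, the real roots form a set $\mathcal N=\{\pm\omega_1,\dots,\pm\omega_n\}$ of $2n$ points.

Let $\Theta(s)=\chi(-s)/\chi(s)$, so that $\Theta(j\omega)=e^{-j\phi(\omega)}$. For $l\in\{1,2\}$, let $\mathcal K_l$ be the space of strictly proper complex rational functions with denominator $\chi^l$, with the $\mathcal H_2$ norm $\norm\cdot_2$. It is the model space $\mathcal H_2\ominus\Theta^l\mathcal H_2$, of dimension $l\cdot n$. Its reproducing kernel at $j\omega$ is
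\begin{equation*}
k_{l,\omega}(s)=\frac{1-\overline{\Theta(j\omega)}^{\,l}\,\Theta(s)^l}{s-j\omega},
\end{equation*}
and $\norm{k_{l,\omega}}_2^2=k_{l,\omega}(j\omega)=l\phi'(\omega)$.

For $\nu\in\mathcal N$ we have $\Theta(j\nu)^2=-1$. Hence $k_{2,\nu}(j\nu')=0$ for distinct $\nu,\nu'\in\mathcal N$, and these $2n$ kernels form an orthogonal basis of $\mathcal K_2$. Therefore
\begin{equation}\label{eq:clark}
\norm f_2^2=\sum_{\nu\in\mathcal N}\frac{|f(j\nu)|^2}{2\phi'(\nu)},\qquad f\in\mathcal K_2 .
\end{equation}
Let $h\in\mathcal K_1$, let $\bar h=\max_{\nu\in\mathcal N}|h(j\nu)|$, and fix $\omega\in\mathbb R$. Both $k_{1,\omega}$ and $f=hk_{1,\omega}$ lie in $\mathcal K_2$. Applying \eqref{eq:clark} to each gives $\norm f_2^2\le\bar h^2\phi'(\omega)$. By the reproducing property in $\mathcal K_2$,
\begin{align*}
|h(j\omega)|^2\phi'(\omega)^2&=|f(j\omega)|^2\\
&\le2\phi'(\omega)\norm f_2^2\le2\bar h^2\phi'(\omega)^2 .
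\end{align*}
So $|h(j\omega)|^2\le2\bar h^2$. Apply this to $h=y^*MTu$ for complex unit vectors $y,u$. Since $\norm{MT(-j\omega_i)}=\norm{MT_i}$ for real $M$, the lemma follows.

\section{Proof of Lemma \ref{lem:sign}}\label{app:sign}
Given signs $\xi_1,\dots,\xi_l$, let $x=\col(\xi_1,\dots,\xi_l,g)$, where $g\in\mathbb R^{p-l}$ is standard Gaussian. Define
\begin{equation*}
\Psi_l=\sum_i\alpha_i\,\mathbb E\exp(x^\top M_ix).
\end{equation*}
These expectations are finite because $\norm{M_i}\le2/5$. They are also explicit. For $M=M_i$ partitioned conformably with $\xi'=\col(\xi_1,\dots,\xi_l)$ and $g$, and for $\Delta=I-2M_{22}$, the expectation is
\begin{equation*}
(\det\Delta)^{-1/2}\exp\big(\xi'^\top(M_{11}+2M_{12}\Delta^{-1}M_{21})\xi'\big).
\end{equation*}
Since $\det(I-2M_i)\ge1-2\tr M_i\ge1/5$, we have $\Psi_0\le\sqrt5\sum_i\alpha_i$.

For an independent standard Gaussian vector $h\in\mathbb R^p$,
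\begin{equation*}
\exp(x^\top M_ix)=\mathbb E_h\exp(y^\top x),\qquad y=\sqrt2\,M_i^{1/2}h .
\end{equation*}
Conditionally on $h$, the expectation over $x$ factors over the coordinates. Coordinate $l+1$ contributes $\exp(y_{l+1}^2/2)$ if it is Gaussian, and $\cosh y_{l+1}\le\exp(y_{l+1}^2/2)$ if it is a uniform random sign. Hence the average of $\Psi_{l+1}$ over $\xi_{l+1}=\pm1$ is at most $\Psi_l$. Choosing the better sign at each of the $p$ steps gives $\Psi_p\le\Psi_0$, which is the claim.

\end{document}
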